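\documentclass[journal,10pt]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\newcommand{\C}{\mathbb C}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\A}{\mathcal A}
\newcommand{\eps}{\varepsilon}
\newcommand{\dch}{d_{\rm ch}}
\newcommand{\tr}{\operatorname{tr}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{The Contact Phase Law at a Dark Frequency:\\
An Elementary Proof by Even--Odd Splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linearly compressed tone may vanish at some frequency. Rasooli proved that, when the complex
gain is unknown and confined to an annulus, identifiability near such a dark frequency is decided
by the contact order of two projective branches, and that the sharp separation exponent is this
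order plus the order of vanishing. His proof uses subanalytic minimization, Puiseux preparation,
definable choice, and a division of frequency pairs into four classes. We prove the whole theorem
by one-variable calculus. After a change of frequency coordinate, the even and odd parts of the
projective response are orthogonal. A single inequality then bounds the separation of all
frequency pairs, and pairs symmetric in the new coordinate attain it asymptotically. The argument
also shows that a finite contact order is an odd integer and evaluates the leading constants.
\end{abstract}

\begin{IEEEkeywords}
Frequency estimation, linear compression, identifiability, order of contact, minimax rate.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{A}{n} unknown complex gain hides the scale and phase of a compressed tone, so
frequency must be read from the line that the response spans. Near a zero of the response this
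task is hard for two reasons. The signal is weak, and the lines belonging to frequencies on either
side of the zero may nearly coincide. The analytic contact phase law of Rasooli
\cite[Theorem~1]{Rasooli2026} measures these effects by a radial order \(r\) and a contact order
\(c\). Frequency is locally identifiable exactly when \(c\) is finite, and the separation exponent
is then \(r+c\). This paper gives a short elementary proof of that theorem.

The original proof \cite[Lemmas~8--9]{Rasooli2026} obtains \(c\) abstractly, as the leading
exponent of a subanalytic minimum. It compares the chordal metric with an affine chart, shows that
\(c\) does not depend on the minimization window, and treats four classes of frequency pairs
separately. Sharpness comes from a definable minimizing arc, and the asymptotics of the separation
profile require a second use of preparation. From that proof we keep the least-squares elimination
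of the gain and the observation that the two gains of a nearly symmetric pair have nearly equal
moduli.

The geometric ideas used here have clear antecedents. Representing subspaces by their projectors
makes chordal distance Euclidean \cite{CHS1996}. Comparing two arcs at equal distances from their
common endpoint is the standard way to measure contact in metric singularity theory
\cite{BirbrairFernandes2000,BirbrairMendes2017}. For plane curves, the contact between the two
halves of a real branch is known to be given by an odd characteristic exponent
\cite{KoikeParusinski2010}. These works motivate our coordinate, but none of their theorems is
needed below.

The paper makes three contributions.
\begin{enumerate}
\item We replace the four classes of pairs by one inequality, valid for all pairs near the dark
frequency regardless of their signs and relative sizes.
\item We write down one family of pairs and gains that gives sharpness, both asymptotic profiles,
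and the exact aliases. No subanalytic geometry remains, even in proving that \(c\) exists.
\item We obtain a somewhat stronger statement at no extra cost. A finite contact order, shown to
be rational in \cite{Rasooli2026}, is an odd integer, and the leading constants are explicit.
\end{enumerate}

\begin{table*}[t]
\caption{Closest earlier work and its role in the present proof.}
\label{tab:prior}
\centering
\footnotesize
\begin{tabular}{@{}p{0.20\textwidth}p{0.36\textwidth}p{0.38\textwidth}@{}}
\toprule
Line of work & What is known & Role here\\
\midrule
Dark-frequency estimation \cite{Rasooli2026}
& The phase law and its minimax corollary, proved with subanalytic tools.
& Source of the statements and of the treatment of the gain. Both statements are reproved in
full.\\[2pt]
Contact of arcs \cite{BirbrairFernandes2000,BirbrairMendes2017,KoikeParusinski2010}
& Contact is read at equal distances from the base point. Parity governs the two halves of a plane
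branch.
& We use one signed analytic coordinate for both halves. It makes the even and odd parts
orthogonal, which yields a sharp bound for all pairs.\\[2pt]
Chordal geometry \cite{CHS1996}
& Projectors embed a Grassmannian isometrically in Euclidean space.
& Removes the affine chart and the comparison of metrics.\\[2pt]
Double-point exponents \cite{NunoMendes2018}
& An injective analytic germ has a H\"older inverse, by the \L{}ojasiewicz inequality.
& Not used. For curves, Lemma~\ref{lem:split} gives the exponent and its constant directly.\\
\bottomrule
\end{tabular}
\end{table*}

Table~\ref{tab:prior} summarizes these debts. The global design results of \cite{Rasooli2026} are
logically independent of the phase law and are not revisited.

\section{Experiment and Projector Geometry}
Let \(t\) be the signed offset from a dark frequency \(\omega_0\). After compression and
whitening, one observes \(R\) independent vectors
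\begin{equation}
Y_j\sim\CN(\alpha h(t),\sigma^2I_m),\qquad j=1,\ldots,R,
\label{eq:model}
\end{equation}
with \(\sigma>0\). For a tone, \(h(t)\) is a fixed linear image of
\((e^{il(\omega_0+t)})_{l=0}^{L-1}\). We assume only that
\begin{equation}
h(t)=t^rq(t),\qquad q(0)\ne0,
\label{eq:germ}
\end{equation}
where \(r\ge1\) is an integer and \(q\) is a real-analytic \(\C^m\)-valued germ. The offset ranges
over an interval \(I_\eps=[-\eps,\eps]\) on which \(q\) has no zero. The gain ranges over
\begin{equation}
\A=\{\alpha\in\C:A_-\le|\alpha|\le A_+\},
\label{eq:annulus}
\end{equation}
where \(0<A_-<A_+<\infty\).

For nonzero \(a,b\in\C^m\), the chordal distance between their lines is defined by
\(\dch([a],[b])^2=1-|a^*b|^2/(\|a\|^2\|b\|^2)\). Orthogonal projection onto \(\C b\) shows that
\begin{equation}
\min_{\beta\in\C}\|\alpha a-\beta b\|=|\alpha|\,\|a\|\,\dch([a],[b]),
\label{eq:ls}
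\end{equation}
with the minimum at \(\beta=\alpha\,b^*a/\|b\|^2\).

Write \(P_a=aa^*/\|a\|^2\), and regard the Hermitian matrices as a real Euclidean space with inner
product \(\langle X,X'\rangle=\tr(XX')\). Then
\(\|P_a-P_b\|^2=2-2\tr(P_aP_b)=2\dch([a],[b])^2\). Hence
\begin{equation}
Z(t)=\big(P_{q(t)}-P_{q(0)}\big)/\sqrt2
\label{eq:Z}
\end{equation}
is a real-analytic Euclidean curve with \(Z(0)=0\) and
\begin{equation}
d(t,u):=\dch([q(t)],[q(u)])=\|Z(t)-Z(u)\|.
\label{eq:d}
\end{equation}

\section{Dark Responses: Mirror Pairs and the Phase Law}
Following \cite{Rasooli2026}, measure the separation of the two sides at scale \(\rho>0\) by
\begin{align}
\delta(\rho)&=\min_{\rho\le t,s\le2\rho}d(t,-s),\\
\Delta_\A(\rho)&=\min_{\substack{\rho\le t,s\le2\rho\\ \alpha,\beta\in\A}}
\|\alpha h(t)-\beta h(-s)\|.
\end{align}
The contact order is \(c=\infty\) if \(\delta(\rho)=0\) for all small \(\rho\). It is the finite
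number \(c\) if, as \(\rho\downarrow0\),
\begin{equation}
\delta(\rho)=C_\delta\rho^c+o(\rho^c),\qquad C_\delta>0.
\label{eq:contact}
\end{equation}
We do not assume that one of these alternatives holds. That is part of what is proved.

\subsection{Why the Odd Part Decides}
Consider first the curve \(f(x)=vx^\ell+wx^n\), where \(\ell\) is even, \(n\) is odd, and
\(v\perp w\). By Pythagoras,
\begin{equation*}
\|f(x)-f(y)\|^2=\|v\|^2(x^\ell-y^\ell)^2+\|w\|^2(x^n-y^n)^2.
\end{equation*}
The second term bounds the distance from below for every pair, and the first term vanishes on the
\emph{mirror pairs} \(y=-x\). So the odd exponent alone governs the worst separation.

Every analytic curve through the origin behaves in this way once it is parametrized so that
\(\|f(x)\|=\|f(-x)\|\). Indeed, the sum and the difference of two vectors of equal length are
orthogonal.

\begin{theorem}[Contact phase law with explicit constants]\label{thm:main}
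Fix the germ \eqref{eq:germ} and the annulus \eqref{eq:annulus}. The contact order \(c\) exists
and is either \(\infty\) or an odd positive integer. There is \(\eps_0>0\) such that the following
hold for every \(0<\eps\le\eps_0\).
\begin{enumerate}
\item[(a)] The order \(c\) is finite if and only if \(\alpha h(t)=\beta h(u)\), with
\(t,u\in I_\eps\) and \(\alpha,\beta\in\A\), forces \(t=u\).
\item[(b)] Let \(c<\infty\) and \(p=r+c\). For some \(C_\eps>0\),
\begin{equation}
\|\alpha h(t)-\beta h(u)\|\ge C_\eps|t-u|^p
\label{eq:fullpair}
\end{equation}
for all \(t,u\in I_\eps\) and \(\alpha,\beta\in\A\). No smaller exponent has this property.
Moreover,
\begin{equation}
\begin{aligned}
\Delta_\A(\rho)&=C_\A\rho^p+o(\rho^p),\\
C_\A&=A_-\|q(0)\|\,C_\delta>0,
\end{aligned}
\label{eq:profile}
\end{equation}
and the largest valid \(C_\eps\) tends to \(2^{-p}C_\A\) as \(\eps\downarrow0\).
\item[(c)] Let \(c=\infty\). Then \(\alpha h(t)=\beta h(-s)\) for some \(t,s\in(0,\eps]\) and
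\(\alpha,\beta\in\A\).
\end{enumerate}
\end{theorem}

This is \cite[Theorem~1]{Rasooli2026}, together with the existence of \(c\). The additions are the
oddness of \(c\), the value of \(C_\A\), and the limit of \(C_\eps\).

\emph{Proof mechanism.}
The complete proof is in Section~\ref{sec:proof}. Lemma~\ref{lem:split} extends the Pythagorean
computation to \(Z\) and gives \(d(t,u)\gtrsim|t-u|^c\). We then apply \eqref{eq:ls} with the
frequency farther from zero in the first slot. That frequency has modulus at least \(|t-u|/2\),
which supplies the factor \(|t-u|^r\) without any condition on the ratio of the two radii. Mirror
pairs with gains near the inner circle of \(\A\) make each step asymptotically tight. If the odd
part vanishes identically, the same pairs are exact aliases.

\begin{corollary}[Local minimax rate {\cite[Corollary~2]{Rasooli2026}}]\label{cor:risk}
In the experiment \eqref{eq:model}, fix \(0<\eps\le\eps_0\) and put
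\begin{equation}
\mathcal R_R=\inf_{\widehat t}\ \sup_{t\in I_\eps,\,\alpha\in\A}
\mathbb E_{t,\alpha}(\widehat t-t)^2.
\end{equation}
If \(c<\infty\), then \(\mathcal R_R=\Theta(R^{-1/(r+c)})\) as \(R\to\infty\). If \(c=\infty\),
then \(\inf_R\mathcal R_R>0\).
\end{corollary}

Section~\ref{sec:risk} derives this by the usual two-point and minimum-distance arguments, as in
\cite{Rasooli2026}. Minimizing over a finite net avoids the measurable selection theorem used
there.

As an illustration, take the family \(q(t)=(1,t^2,t^{2j+1})^{\mathsf T}\), \(j\ge1\), from
\cite{Rasooli2026}. Here \(d(t,0)\) is already even in \(t\), so the mirror pairs are \((t,-t)\).
Since \(d(t,-t)\sim2|t|^{2j+1}\), we get \(c=2j+1\), \(C_\delta=2\), and
\(\Delta_\A(\rho)\sim2A_-\rho^{r+2j+1}\).

\section{Discussion and Limits}
The proof shows where each hypothesis acts. The lower bound \eqref{eq:fullpair} uses only
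\(|\alpha|,|\beta|\ge A_-\). The strict inequality \(A_-<A_+\) is used only to make the gains of a
mirror pair admissible, which explains why \(A_+\) is absent from \(C_\A\). The factor \(2\) in the
window \([\rho,2\rho]\) can be replaced by any fixed number above one without changing \(c\),
\(C_\delta\), or \(C_\A\), because both radii of the mirror pair are asymptotic to \(\rho\).

The method relies on having a single real frequency parameter. The expansion \eqref{eq:profile} is
not claimed to be uniform as \(A_+\downarrow A_-\), and an example in \cite{Rasooli2026} shows that
the exponent can change when \(A_+=A_-\). Our explicit constants concern the separation of means.
We do not determine the constant in the minimax risk.

\section{Conclusion}
In a coordinate that places \(x\) and \(-x\) at equal distances from the limiting line, the
contact order is the order of vanishing of the odd part of the projective response.
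Identifiability, the exponent \(r+c\), the separation profile, and the exact aliases all follow
from one lower bound and one family of mirror pairs.

\section*{Supplementary Material}
\setcounter{section}{0}
\renewcommand{\thesection}{S\Roman{section}}
\renewcommand{\theHsection}{supp.\arabic{section}}

\emph{Imported results and conventions.}
Beyond elementary calculus, Theorem~\ref{thm:main} uses only the fact that a real-analytic
function of one variable with nonzero derivative has a real-analytic local inverse.
Corollary~\ref{cor:risk} also uses Pinsker's inequality
\(\operatorname{TV}\le\sqrt{\operatorname{KL}/2}\) \cite[Ch.~2]{Tsybakov2009}. In a formula with
two parameter values, \(o(1)\) denotes a quantity that tends to zero as both values tend to zero,
with no restriction on their ratio.

\section{Even--Odd Splitting and the Phase Law}\label{sec:proof}

\begin{lemma}[Even--odd splitting]\label{lem:split}
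Let \(Z\) be a real-analytic curve germ in a real Euclidean space, with \(Z(0)=0\). There is an
analytic change of variable \(\tau(x)=x+O(x^2)\) such that \(f=Z\circ\tau\) is either even or
satisfies, for some odd \(n\ge1\) and some \(\kappa>0\),
\begin{align}
\|f(x)-f(-x)\|&=(\kappa+o(1))\,|x|^n,\label{eq:mirror}\\
\|f(x)-f(y)\|&\ge(\kappa-o(1))\left|\frac{x-y}2\right|^n.\label{eq:allpairs}
\end{align}
\end{lemma}

\begin{proof}
If \(Z\equiv0\), take \(\tau(x)=x\). Otherwise write \(Z(t)=t^kV(t)\) with \(k\ge1\) and
\(V(0)\ne0\). The function
\begin{equation*}
x=t\,\big(\|V(t)\|/\|V(0)\|\big)^{1/k}
\end{equation*}
is analytic with derivative one at zero. Let \(\tau\) be its inverse, so that
\(\|f(x)\|=\|V(0)\|\,|x|^k\). The even and odd parts \(f_{\rm e},f_{\rm o}\) of \(f\) then satisfy
\begin{equation}
4\langle f_{\rm e}(x),f_{\rm o}(x)\rangle=\|f(x)\|^2-\|f(-x)\|^2=0.
\label{eq:orth}
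\end{equation}
Suppose that \(f\) is not even. Let \(wx^n\) be the leading term of \(f_{\rm o}\), and put
\(\kappa=2\|w\|\). Then \(n\) is odd, and \eqref{eq:mirror} holds because
\(f(x)-f(-x)=2f_{\rm o}(x)\).

Integrate \(f_{\rm o}'(\xi)=n\xi^{n-1}(w+O(\xi))\) from \(y\) to \(x\). The weight \(n\xi^{n-1}\)
is nonnegative, so
\begin{equation*}
f_{\rm o}(x)-f_{\rm o}(y)=(x^n-y^n)\,\widetilde w,\qquad \widetilde w=w+o(1).
\end{equation*}
If \(f_{\rm e}\not\equiv0\), let \(vx^\ell\) be its leading term, with \(\ell\ge2\) even. The same
integration from \(|y|\) to \(|x|\) gives
\begin{equation*}
f_{\rm e}(x)-f_{\rm e}(y)=(x^\ell-y^\ell)\,\widetilde v,\qquad \widetilde v=v+o(1).
\end{equation*}
The coefficient of \(x^{\ell+n}\) in \eqref{eq:orth} shows that \(v\perp w\). Since \(v\ne0\), the
component of \(\widetilde w\) orthogonal to \(\widetilde v\) has length \(\|w\|+o(1)\). Adding the
two increments and projecting orthogonally to \(\widetilde v\), we obtain
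\begin{equation}
\|f(x)-f(y)\|\ge(\|w\|-o(1))\,|x^n-y^n|.
\label{eq:powers}
\end{equation}
If \(f_{\rm e}\equiv0\), the odd increment gives \eqref{eq:powers} directly.

Finally, write \(x=a+b\) and \(y=a-b\). Then
\(x^n-y^n=2\sum_{i\ \rm odd}\binom ni a^{n-i}b^i\). Each \(n-i\) is even, so the terms cannot
cancel, and \(|x^n-y^n|\ge2|b|^n\). This turns \eqref{eq:powers} into \eqref{eq:allpairs}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:split} to the curve \eqref{eq:Z}.

\emph{Mirror pairs.}
For small \(\rho>0\), put
\begin{equation*}
\begin{gathered}
x_\rho=\max\{\tau^{-1}(\rho),-\tau^{-1}(-\rho)\},\\
t_\rho=\tau(x_\rho),\qquad s_\rho=-\tau(-x_\rho).
\end{gathered}
\end{equation*}
Since \(\tau\) is increasing and \(\tau'(0)=1\), we have \(t_\rho,s_\rho\ge\rho\) and
\(x_\rho\sim t_\rho\sim s_\rho\sim\rho\). In particular, \(t_\rho,s_\rho\in[\rho,2\rho]\) for small
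\(\rho\). The least-squares gain ratio is
\begin{equation*}
\lambda_\rho=\frac{h(-s_\rho)^*h(t_\rho)}{\|h(-s_\rho)\|^2}
=\Big(\!-\frac{t_\rho}{s_\rho}\Big)^{r}\,
\frac{q(-s_\rho)^*q(t_\rho)}{\|q(-s_\rho)\|^2},
\end{equation*}
which tends to \((-1)^r\). Set \(\alpha_\rho=A_-/\min\{1,|\lambda_\rho|\}\) and
\(\beta_\rho=\lambda_\rho\alpha_\rho\). Both moduli are at least \(A_-\) and tend to \(A_-<A_+\),
so both gains lie in \(\A\) for small \(\rho\). By \eqref{eq:d} and \eqref{eq:ls},
\begin{equation}
\begin{aligned}
d(t_\rho,-s_\rho)&=\|f(x_\rho)-f(-x_\rho)\|,\\
\|\alpha_\rho h(t_\rho)-\beta_\rho h(-s_\rho)\|
&=\alpha_\rho\|h(t_\rho)\|\,d(t_\rho,-s_\rho),
\end{aligned}
\label{eq:witness}
\end{equation}
where \(\alpha_\rho\|h(t_\rho)\|\sim A_-\|q(0)\|\rho^r\).

\emph{If \(f\) is even,} both lines of \eqref{eq:witness} vanish for all small \(\rho\). Thus
\(c=\infty\) and every \(I_\eps\) contains an exact alias. This proves (c), and both conditions in
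(a) fail.

\emph{If \(f\) is not even,} the mean value theorem gives
\(\tau^{-1}(t)-\tau^{-1}(u)=(1+o(1))(t-u)\), so \eqref{eq:allpairs} becomes
\begin{equation}
d(t,u)\ge(\kappa-o(1))\left|\frac{t-u}2\right|^n.
\label{eq:dlower}
\end{equation}
Let \(\alpha,\beta\in\A\). Exchanging \((t,\alpha)\) and \((u,\beta)\) if necessary, assume
\(|t|\ge|u|\), so that \(|t|\ge|t-u|/2\). The vector \(\beta h(u)\) lies in \(\C q(u)\), even when
\(u=0\). Hence \eqref{eq:ls}, applied to \(q(t)\) and \(q(u)\), gives
\begin{equation}
\begin{aligned}
\|\alpha h(t)-\beta h(u)\|&\ge A_-|t|^r\|q(t)\|\,d(t,u)\\
&\ge(K-o(1))\left|\frac{t-u}2\right|^{r+n},
\end{aligned}
\label{eq:hlower}
\end{equation}
where \(K=A_-\|q(0)\|\kappa\) and the \(o(1)\) does not depend on the gains.

For \(u=-s\) with \(t,s\in[\rho,2\rho]\), we have \(|t-u|/2\ge\rho\). Thus \eqref{eq:dlower} and
\eqref{eq:hlower} bound \(\delta\) and \(\Delta_\A\) from below, while \eqref{eq:witness} and
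\eqref{eq:mirror} give matching upper bounds:
\begin{equation*}
\delta(\rho)\sim\kappa\rho^n,\qquad \Delta_\A(\rho)\sim K\rho^{r+n}.
\end{equation*}
Therefore \(c=n\), \(C_\delta=\kappa\), and \eqref{eq:profile} holds with \(C_\A=K\). Choose
\(\eps_0\) so that the \(o(1)\) in \eqref{eq:hlower} is at most \(K/2\) on \(I_{\eps_0}^2\). This
proves \eqref{eq:fullpair}, so both conditions in (a) hold.

Along the mirror pairs, the separation divided by \((t_\rho+s_\rho)^p\) tends to \(2^{-p}K\). Hence
no exponent below \(p\) works, and every valid \(C_\eps\) is at most \(2^{-p}K\). By
\eqref{eq:hlower}, the largest valid \(C_\eps\) tends to this value as \(\eps\downarrow0\).
\end{proof}

The order \(p\) is also attained for any fixed true gain \(\alpha\) in the interior of \(\A\), which
is the form of sharpness stated in \cite{Rasooli2026}. Use the same mirror pairs with the competing
gain \(\lambda_\rho\alpha\), which lies in \(\A\) for small \(\rho\).

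\section{From Separation to Minimax Risk}\label{sec:risk}

\begin{proof}[Proof of Corollary~\ref{cor:risk}]
For small \(\rho\), let \(\mathbb P_+\) and \(\mathbb P_-\) be the laws of the sample at
\((t_\rho,\alpha_\rho)\) and \((-s_\rho,\beta_\rho)\). Given an estimator, let \(S\) be the event
\(\widehat t\ge(t_\rho-s_\rho)/2\). The error is at least \(\rho\) on \(S^c\) under \(\mathbb P_+\)
and on \(S\) under \(\mathbb P_-\). Since
\(\mathbb P_+(S^c)+\mathbb P_-(S)\ge1-\operatorname{TV}(\mathbb P_+,\mathbb P_-)\), averaging the
two risks gives
\begin{equation}
\mathcal R_R\ge\tfrac12\rho^2\big(1-\operatorname{TV}(\mathbb P_+,\mathbb P_-)\big).
\label{eq:twopoint}
\end{equation}
If \(c=\infty\), fix one small \(\rho\). The two laws coincide, so \(\mathcal R_R\ge\rho^2/2\) for
every \(R\).

If \(c<\infty\), define \(\rho\) by \(C_\A^2\rho^{2p}=\sigma^2/(4R)\). As \(R\to\infty\),
\begin{equation*}
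\operatorname{KL}(\mathbb P_+\|\mathbb P_-)
=\frac R{\sigma^2}\|\alpha_\rho h(t_\rho)-\beta_\rho h(-s_\rho)\|^2\to\frac14.
\end{equation*}
By Pinsker's inequality, the total variation is at most \(1/2\) for all large \(R\). Then
\eqref{eq:twopoint} gives \(\mathcal R_R\ge\rho^2/4\), a fixed positive multiple of \(R^{-1/p}\).

For the upper bound, choose finitely many points of the compact set \(I_\eps\times\A\) such that
every mean \(\alpha h(t)\) is within \(R^{-1/2}\) of one of their means. Let
\((\widehat t,\widehat\alpha)\) be the point whose mean is nearest to the sample average
\(\bar Y=\alpha h(t)+\bar W\), with ties broken in a fixed order. By \eqref{eq:fullpair} and the
triangle inequality,
\begin{equation*}
C_\eps|\widehat t-t|^p\le\|\widehat\alpha h(\widehat t)-\alpha h(t)\|
\le2\|\bar W\|+R^{-1/2}.
\end{equation*}
Since \(\mathbb E\|\bar W\|^2=m\sigma^2/R\), Jensen's inequality yields
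\begin{equation*}
\mathbb E(\widehat t-t)^2\le\big(\mathbb E|\widehat t-t|^{2p}\big)^{1/p}
\le\left(\frac{8m\sigma^2+2}{C_\eps^2R}\right)^{1/p},
\end{equation*}
uniformly in \(t\) and \(\alpha\).
\end{proof}

\end{document}
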